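\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Stability Proof for\\ Accelerated Backpressure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stability theorem stated by
Zargham, Ribeiro and Jadbabaie for the dual variables of Accelerated
Backpressure (ABP). The proof is one drift computation for the square of
the dual function. It covers every network, every strictly supportable
load with finite variance, and every constant step size below an explicit
threshold. A four-node example shows that the theorem is false without a
step size condition. A one-link example refutes the original corollary
that stable dual variables imply stable queues. We prove that the queues
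are stable once a small margin is added to the arrivals in the dual
update.
\end{abstract}

\section{Introduction}

This paper concerns the stability of a second order method for routing
and scheduling packets. Traffic for several destinations enters a network
at random, and in each time slot the capacity of every link has to be
divided among the flows. The nodes do not know the arrival rates and talk
only to their neighbors.

Backpressure \cite{TE} bases these decisions on differences of queue
lengths. The queues then act as Lagrange multipliers updated by a first
order method, which can be slow. In the ABP algorithm of Zargham, Ribeiro
and Jadbabaie \cite{ZRJ}, the multipliers $\lambda_t$ are separate from
the queues, and their update is scaled by the approximate inverse Hessian
$\bar H_t$ of accelerated dual descent \cite{ADD}. The main theorem of
\cite{ZRJ}, its Proposition~3, bounds the time average of the expected
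multipliers by $B/(2\delta)$, where $\delta$ is the slack in the load.
Its Corollary~1 infers that the queues are stable.

The argument in \cite{ZRJ} uses the Lyapunov function
$\lambda_t^\top\bar H_t^{-1}\lambda_t$ and three results from \cite{GNT}.
Because the matrix changes with time, the drift contains the term
\begin{equation}\label{bad}
\lambda_{t+1}^\top\big(\bar H_{t+1}^{-1}-\bar H_t^{-1}\big)\lambda_{t+1}.
\end{equation}
This term is treated there as bounded, but it can grow like
$\|\lambda_{t+1}\|^2$. We use instead the square of the dual function,
which does not involve $\bar H_t$, so no such term arises.

The tools are familiar. Smoothness of the dual of a strongly concave
problem is standard \cite{Nes}, as are descent estimates for scaled
stochastic gradients \cite{BT} and the telescoping of a quadratic drift
\cite{GNT}. Growth of the dual function is used to control first order
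methods in \cite{HN}. The closest work is by the authors of \cite{ZRJ}
themselves, on stochastic accelerated dual descent \cite{Unc} and in the
thesis \cite{Thesis}. As we recall them, those analyses combine descent
of the dual function with supermartingale arguments to reach almost sure
conclusions. We have not rechecked their texts, and we claim no novelty
for the descent step. What we add is the elementary inequality in
Proposition~\ref{dual}(c), which turns that step directly into the bound
on average multipliers.

Section~\ref{prelim} sets up the model and the dual function.
Section~\ref{abp} describes ABP and bounds the eigenvalues of $\bar H_t$.
Section~\ref{stab} proves the stability theorem and then treats the
queues. Section~\ref{ex} gives two counterexamples.

Our main contribution is the proof of Proposition~\ref{main}, which needs
no capacity region theorem and no control of the variation of $\bar H_t$.
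Two points about its scope should be clear. First, we take the step size
$\epsilon$ to be a sufficiently small constant. This is how $\epsilon$ is
introduced in \cite[after (10)]{ZRJ}, but the proof there is written for
$\epsilon=1$, where the theorem can fail (Proposition~\ref{ex1}). Second,
we do not prove the queue corollary as stated, because it is false
however small the step is (Proposition~\ref{ex2}).
Corollary~\ref{queues} replaces it.

\section{Preliminaries}\label{prelim}

Let $(\mathcal V,\mathcal E)$ be a finite directed graph without loops,
with link capacities $C_{ij}$ and a finite set of flows $k$ with
destinations $o_k$. Rates $r_{ij}^k$ are indexed by $(i,j)\in\mathcal E$
and $k$ with $i\ne o_k$, and lie in the polytope
\[
R=\Big\{r\ge0:\ \textstyle\sum_k r_{ij}^k\le C_{ij}
\text{ for all }(i,j)\in\mathcal E\Big\}.
\]
Arrivals, queues and multipliers are vectors indexed by the pairs $(i,k)$
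with $i\ne o_k$. So is the net outflow
$(Ar)_i^k=\sum_j r_{ij}^k-\sum_j r_{ji}^k$. If $a_t$ arrives in slot $t$
and the rates are $r_t\in R$, the queues follow
\begin{equation}\label{q}
q_{t+1}=[q_t-g_t]^+,\qquad g_t=Ar_t-a_t,
\end{equation}
from a fixed $q_0\ge0$. Unmarked norms are Euclidean or spectral, and
$\one$ is the vector of ones.

We make three assumptions.
\begin{itemize}
\item The $a_t\ge0$ are i.i.d.\ with mean $a$ and finite second moment.
Put $G^2=\max_{r\in R}\E\|Ar-a_t\|^2$.
\item For some $\delta>0$, there is $r\in R$ with $Ar\ge a+\delta\one$.
\item The objective $f(r)=\sum_{i,j,k}f_{ij}^k(r_{ij}^k)$ is continuous
and $\alpha$-strongly concave on $R$. Put $L=\|A\|^2/\alpha$.
\end{itemize}
These ask no more than \cite{ZRJ}, whose proof takes $g_t$ to be bounded
and uses the same slack $\delta$.\footnote{The word ``convex'' in
\cite[Section II-C]{ZRJ} is a sign slip. The objective is maximized, is
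introduced as concave, and is a concave quadratic in the experiments.}
Adding a constant to $f$ does not affect the algorithm, so we arrange
that $\min_Rf=0$ and put $F=\max_Rf$.

\subsection{The dual function}

Dualizing the constraint $Ar\ge a$ in the maximization of $f$ over $R$
gives
\begin{equation}\label{h}
h(\lambda)=\max_{r\in R}\big\{f(r)+\lambda^\top(Ar-a)\big\}.
\end{equation}
The entries of $\lambda$ may have either sign. Write $r(\lambda)$ for the
unique maximizer and $\bar g(\lambda)=Ar(\lambda)-a$. The vector
$\bar g(\lambda)$ lies in the polytope $K=\{Ar-a:r\in R\}$, and
$0\le f\le F$ gives
\begin{equation}\label{sandwich}
\lambda^\top x\le h(\lambda)\le F+\lambda^\top\bar g(\lambda)
\qquad\text{for all }x\in K.
\end{equation}

\begin{proposition}\label{dual}
There is $\gamma>0$, depending only on $K$, such that for all $\lambda$
and $v$:
\begin{enumerate}
\item[(a)] $|h(\lambda+v)-h(\lambda)|\le G\|v\|$ and\\
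$h(\lambda+v)\le h(\lambda)+v^\top\bar g(\lambda)+\frac L2\|v\|^2$;
\item[(b)] $h(\lambda)\ge\delta\sum_{i,k}[\lambda_i^k]^+\ge0$;
\item[(c)] $h(\lambda)\|\bar g(\lambda)\|^2\ge\gamma^2(h(\lambda)-2F)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) By Jensen's inequality $\|Ar-a\|\le G$ on $R$, so $h$ is a maximum of
$G$-Lipschitz functions. For $r\in R$ put $d=r-r(\lambda)$. By strong
concavity, the expression maximized in \eqref{h} is at most
$h(\lambda)-\frac\alpha2\|d\|^2$. Replacing $\lambda$ by $\lambda+v$ adds
$v^\top\bar g(\lambda)+v^\top Ad$ to it, and
$v^\top Ad-\frac\alpha2\|d\|^2\le\frac L2\|v\|^2$.

(b) Let $0\le x\le\delta\one$. Among the $r\in R$ with $Ar\ge a+x$, take
one with the least sum of entries. If the inequality were strict at
$(i,k)$, then $(Ar)_i^k>0$, so some $r_{ij}^k$ would be positive.
Lowering it slightly would preserve every constraint, a contradiction.
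Hence $x\in K$. (The same trimming appears in \cite[Fact~1]{YN}.) Now use
\eqref{sandwich} with $x_i^k=\delta$ where $\lambda_i^k>0$ and $x_i^k=0$
elsewhere.

(c) Write $K=\{x:c_l^\top x\le b_l\text{ for all }l\}$ with finitely many
unit vectors $c_l$. All $b_l\ge0$ because $0\in K$. Some $b_l>0$ because
$K$ is bounded and contains $\delta\one$. Set
\[
\gamma=\tfrac12\min\{b_l:b_l>0\}.
\]
If $\|\bar g(\lambda)\|>\gamma$, the claim follows from $h\ge0$.
Otherwise $2\bar g(\lambda)\in K$: it satisfies the constraints with
$b_l=0$ because $\bar g(\lambda)$ does, and the others because its norm
is at most $2\gamma$. Then \eqref{sandwich} gives
\[
h(\lambda)\ge2\lambda^\top\bar g(\lambda)\ge2(h(\lambda)-F).
\]
So $h(\lambda)\le2F$, and the right side of (c) is nonpositive.
\end{IEEEproof}

Since $h$ is convex, part (a) identifies $\bar g$ as its gradient. By
part (b) it is enough to keep $h$ small, and by part (c) the gradient
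stays away from zero wherever $h$ is large.

\section{Accelerated Backpressure}\label{abp}

Let $\lambda_i$ collect the multipliers of node $i$, with
$\lambda_{o_k}^k=0$. The maximization \eqref{h} separates over links. The
rates on link $(i,j)$ are the $1/\alpha$-Lipschitz gradient of a convex
function of $\lambda_i-\lambda_j$. Their Jacobian $W_{ij}$ is therefore
symmetric, and the dual Hessian has the form
\begin{equation}\label{H}
H=AWA^\top,\qquad 0\preceq W_{ij}\preceq I/\alpha,
\end{equation}
where $W$ is block diagonal with blocks $W_{ij}$. Where a Jacobian does
not exist, we allow any measurable choice of a symmetric block obeying
\eqref{H}.

Let $D$ be the block diagonal part of $H$, with one block per node, and
let $\bar D=D+I$. The one-hop approximate inverse of $H$, defined in
\cite[(32)]{ZRJ} with $N=1$, is
\begin{equation}\label{Hbar}
\bar H=\bar D^{-1}(2\bar D-H)\bar D^{-1}.
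\end{equation}
Write $\bar H_t$ for its value at $\lambda_t$. Starting from
$\lambda_0=q_0$, ABP iterates\footnote{We take the rates, gradient and
Hessian from their definitions in \cite[(8), (9), (19)]{ZRJ}, as the
stability argument there does. The pseudocode interchanges $r_{ij}$ and
$r_{ji}$ in the gradient and prints $q$ for $\lambda$ in the rates; see
the end of Section~\ref{stab}. The entrywise formulas
\cite[(24)--(27)]{ZRJ} give the Hessian when the active flows on each
saturated link have equal curvature.}
\begin{equation}\label{alg}
r_t=r(\lambda_t),\qquad
\lambda_{t+1}=\lambda_t-\epsilon\bar H_tg_t.
\end{equation}

\begin{proposition}\label{spec}
With $m=2/(1+L)^2$, we have $mI\preceq\bar H\preceq2I$.
\end{proposition}

\begin{IEEEproof}
By \eqref{H}, $0\preceq H\preceq LI$, and so $0\preceq D\preceq LI$.
Filling absent coordinates with zeros, we have
$v^\top Hv=\sum_{(i,j)}(v_i-v_j)^\top W_{ij}(v_i-v_j)$. Passing from $H$
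to $2D-H$ reverses the sign of the cross terms, so
\[
v^\top(2D-H)v=\sum_{(i,j)}(v_i+v_j)^\top W_{ij}(v_i+v_j)\ge0.
\]
Hence $2I\preceq2\bar D-H\preceq2\bar D$. By \eqref{Hbar},
$mI\preceq2\bar D^{-2}\preceq\bar H\preceq2\bar D^{-1}\preceq2I$.
\end{IEEEproof}

The analysis uses only these bounds and the fact that $\bar H_t$ is
determined before $a_t$ is drawn.

\section{Stability Analysis}\label{stab}

We now prove \cite[Proposition~3]{ZRJ}, with an explicit constant. We
bound the positive parts of the multipliers, which also bounds the
multipliers themselves from above.

\begin{proposition}\label{main}
Let $0<\epsilon\le\epsilon_0:=m\gamma^2/(4LG^2)$ and $B=8F+2G^2/L$. The
iterates \eqref{alg} satisfy
\begin{equation}\label{goal}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{i,k}
\E\big[(\lambda_t)_i^k\big]^+\le\frac{B}{2\delta}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Put $h_t=h(\lambda_t)$, $\bar g_t=\bar g(\lambda_t)$ and
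$\Delta_t=h_{t+1}-h_t$. Let $\E_t$ denote expectation given
$a_0,\dots,a_{t-1}$, so that $\E_tg_t=\bar g_t$ and
$\E_t\|g_t\|^2\le G^2$. Propositions \ref{dual}(a) and \ref{spec}, with
$v=-\epsilon\bar H_tg_t$, give
\begin{equation}\label{step}
\begin{aligned}
\E_t\Delta_t&\le-\epsilon m\|\bar g_t\|^2+2L\epsilon^2G^2,\\
\E_t\Delta_t^2&\le4\epsilon^2G^4.
\end{aligned}
\end{equation}
In particular each $h_t$ is square integrable. Put
$c=\epsilon m\gamma^2$, so that the step size condition reads
$4L\epsilon^2G^2\le c$. Using $h_t\ge0$ and Proposition~\ref{dual}(c),
\begin{align*}
\E_th_{t+1}^2-h_t^2&=2h_t\E_t\Delta_t+\E_t\Delta_t^2\\
&\le-2c(h_t-2F)+c(h_t+G^2/L)\\
&=c(B/2-h_t).
\end{align*}
Taking expectations and summing over $t<T$ yields
\begin{equation}\label{avg}
\frac1T\sum_{t=0}^{T-1}\E h_t\le\frac B2+\frac{h_0^2}{cT}.
\end{equation}
Proposition~\ref{dual}(b) now gives \eqref{goal}.
\end{IEEEproof}

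The unit step is covered when the objective is suitably scaled.
Multiplying $f$ by $V$ divides $L$ by $V$ and leaves $G$ and $\gamma$
unchanged, so $\epsilon_0\ge1$ for large $V$.

The proof of the main theorem is complete, and we turn to the queues.
They accumulate $g_t$, while the multipliers accumulate $\bar H_tg_t$.
One of these can average to zero without the other doing so. A remedy is
to let the controller see slightly more traffic than really arrives, a
device familiar from shadow queues \cite{BSS}.

\begin{corollary}\label{queues}
(i) For $0<\epsilon\le\epsilon_0$, every queue under \eqref{alg}
satisfies
\[
\limsup_{T\to\infty}\E(q_T)_i^k/T\le G\sqrt{8L\epsilon/m}.
\]
(ii) Fix $0<\eta<\delta$ and use $a_t+\eta\one$ in place of $a_t$ in the
dual update only. For all sufficiently small $\epsilon>0$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\|q_t\|<\infty.
\]
\end{corollary}

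\begin{IEEEproof}
First run \eqref{alg} unchanged. Suppose that $\eta>0$ and
$\epsilon\le\min\{\epsilon_0,m\eta^2/(8LG^2)\}$. Define
\[
y_{t+1}=[y_t-g_t-\eta\one]^+,\qquad y_0=q_0,
\]
and put $Y_t=\|y_t\|$, $s_t=\|\bar g_t\|$ and $M=G+\eta\|\one\|$. The map
$[\cdot]^+$ is nonexpansive and $\one^\top y_t\ge Y_t$. Hence
$\E_t(Y_{t+1}-Y_t)^2\le M^2$ and
\[
\E_tY_{t+1}^2-Y_t^2\le2(s_t-\eta)Y_t+M^2.
\]
The increment of $h_tY_t$ is $Y_t\Delta_t+(h_t+\Delta_t)(Y_{t+1}-Y_t)$.
By \eqref{step} and Cauchy--Schwarz, its conditional mean is at most
\[
\epsilon m(\eta^2/4-s_t^2)Y_t+M(h_t+2\epsilon G^2).
\]
Let $U_t=Y_t^2+\kappa h_tY_t$ with $\kappa=2/(\epsilon m\eta)$. In the
combined bound, $Y_t$ has coefficient $-\eta-2(s_t-\eta/2)^2/\eta$, so
\[
\E_tU_{t+1}-U_t\le-\eta Y_t+M^2+\kappa M(h_t+2\epsilon G^2).
\]
Summing and using \eqref{avg}, we obtain
\begin{equation}\label{y}
\E Y_T^2+\eta\sum_{t<T}\E Y_t=O(T).
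\end{equation}

For (i), take $\eta=G\sqrt{8L\epsilon/m}$. Induction gives
$q_t\le y_t+\eta t\one$, and \eqref{y} gives $\E Y_T=O(\sqrt T)$.

For (ii), apply \eqref{y} to the arrivals $a_t+\eta\one$, which satisfy
our assumptions with slack $\delta-\eta$. For these arrivals
$g_t+\eta\one=Ar_t-a_t$, so $y_t$ is the actual queue vector.
\end{IEEEproof}

If the rates are computed from the queues, as printed in
\cite[Algorithm~6]{ZRJ}, the multipliers have no effect on routing and
the method reduces to soft backpressure. Its queues are stable by the
usual argument. Indeed, \eqref{sandwich} and Proposition~\ref{dual}(b)
give $q_t^\top\bar g(q_t)\ge\delta\one^\top q_t-F$, so
\[
\E_t\|q_{t+1}\|^2-\|q_t\|^2\le G^2+2F-2\delta\one^\top q_t,
\]
and this telescopes.

\section{Counterexamples}\label{ex}

Both examples satisfy the assumptions of Section~\ref{prelim}. They have
one flow, bounded arrivals, and link objective $-r^2/2$ up to a constant.
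Thus $r_{ij}=\min\{[\lambda_i-\lambda_j]^+,C_{ij}\}$. In agreement with
\cite[(24)--(27)]{ZRJ}, $W_{ij}=1$ if $0<\lambda_i-\lambda_j\le C_{ij}$
and $W_{ij}=0$ otherwise. The multipliers stay positive, so projecting
them onto $\lambda\ge0$ would change neither example.

\begin{proposition}\label{ex1}
There is a four-node network with constant, strictly supportable arrivals
on which every multiplier of ABP with $\epsilon=1$ tends to $+\infty$.
\end{proposition}

\begin{IEEEproof}
Join node $2$ to node $1$, node $3$ and the destination $o$, with
capacity $14$ in each direction. Let $a_t=(12,0,1)$. The rates
$r_{12}=37/3$, $r_{32}=4/3$, $r_{2o}=14$ give slack $\delta=1/3$.

Suppose $\lambda_t=(28,40,20)+s\one$ with $s\ge0$. The nonzero rates are
$r_{21}=12$ and $r_{23}=r_{2o}=14$, and only $W_{21}$ is nonzero.
Therefore
\[
g_t=\begin{pmatrix}-24\\40\\-15\end{pmatrix},\qquad
\bar H_t=\frac14\begin{pmatrix}3&1&0\\1&3&0\\0&0&8\end{pmatrix},
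\]
and $\lambda_{t+1}=(36,16,50)+s\one$. Now the nonzero rates are
$r_{12}=r_{32}=r_{2o}=14$, and $W=0$. Hence $g_{t+1}=(2,-14,13)$,
$\bar H_{t+1}=2I$, and
\[
\lambda_{t+2}=(32,44,24)+s\one=\lambda_t+4\cdot\one.
\]
From $\lambda_0=q_0=(28,40,20)$ this cycle repeats forever.
\end{IEEEproof}

Along this orbit $\one^\top\bar H_t^{-1}\one$ alternates between $5/2$
and $3/2$, so the term \eqref{bad} has magnitude of order $t^2$.

\begin{proposition}\label{ex2}
There is a one-link network with strictly supportable arrivals on which
ABP has $\liminf_{T\to\infty}\E q_T/T>0$ for every $0<\epsilon\le1$.
\end{proposition}

\begin{IEEEproof}
Let the link have capacity $4$, let $a_t$ be $2$ or $5$ with equal
probability, and let $\lambda_0=q_0=1$. If $0<\lambda_t\le4$, then
$\bar H_t=3/4$ and $\lambda_{t+1}$ is a convex combination of $\lambda_t$
and $a_t$. If $\lambda_t>4$, then $\bar H_t=2$ and
$\lambda_{t+1}\ge\lambda_t-4$. So $\lambda_t>0$ for all $t$.

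Let $J_t$ be the indicator of $\lambda_t>4$. The update
$\lambda_{t+1}-\lambda_t=-\epsilon(\frac34+\frac54J_t)g_t$ rearranges to
\[
-g_t=\frac4{3\epsilon}(\lambda_{t+1}-\lambda_t)+\frac53J_tg_t.
\]
Since $q_T\ge-\sum_{t<T}g_t$ and $\E_t[J_tg_t]=J_t/2$,
\[
\E q_T\ge-\frac4{3\epsilon}+\frac56\sum_{t<T}\Pr(\lambda_t>4).
\]
An arrival of size $5$ multiplies $5-\lambda_t$ by $1-3\epsilon/4$ when
$\lambda_t\le4$, and increases $\lambda_t$ otherwise. Choose $n$ with
$5(1-3\epsilon/4)^n\le1$. After any $n$ consecutive arrivals of size $5$,
the multiplier exceeds $4$. Thus $\Pr(\lambda_t>4)\ge2^{-n}$ for all
$t\ge n$, and the claim follows.
\end{IEEEproof}

For small $\epsilon$, Proposition~\ref{main} shows that the multiplier in
this example is stable, yet the expected queue grows linearly. This
refutes \cite[Corollary~1]{ZRJ} and shows that Corollary~\ref{queues}(ii)
fails for $\eta=0$. A related warning, that routing on approximate
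multipliers can make queues grow linearly, appears in
\cite[Remark~1]{CLG}.

\section{Conclusion}

Stability of the ABP multipliers follows from the drift of $h^2$ and a
two-sided bound on the eigenvalues of $\bar H_t$. A step size condition
is necessary, although we do not claim that $\epsilon_0$ is sharp. Stable
multipliers alone do not give stable queues, but a small margin in the
dual update does, and it requires no additional communication.

\begin{thebibliography}{99}

\bibitem{TE} L. Tassiulas and A. Ephremides, ``Stability properties of
constrained queueing systems and scheduling policies for maximum
throughput in multihop radio networks,'' \emph{IEEE Trans. Automat.
Control}, vol.~37, 1992.

\bibitem{ZRJ} M. Zargham, A. Ribeiro, and A. Jadbabaie, ``Accelerated
backpressure algorithm,'' arXiv:1302.1475, 2013. All numbering and
comments refer to this version.

\bibitem{ADD} M. Zargham, A. Ribeiro, A. Jadbabaie, and A. Ozdaglar,
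``Accelerated dual descent for network optimization,'' arXiv:1104.1157,
2011.

\bibitem{GNT} L. Georgiadis, M. J. Neely, and L. Tassiulas, ``Resource
allocation and cross-layer control in wireless networks,'' \emph{Found.
Trends Netw.}, vol.~1, 2006.

\bibitem{Nes} Yu. Nesterov, ``Smooth minimization of non-smooth
functions,'' \emph{Math. Program.}, vol.~103, 2005.

\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, ``Gradient convergence
in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, 2000.

\bibitem{HN} L. Huang and M. J. Neely, ``Delay reduction via Lagrange
multipliers in stochastic network optimization,'' \emph{IEEE Trans.
Automat. Control}, vol.~56, 2011.

\bibitem{Unc} M. Zargham, A. Ribeiro, and A. Jadbabaie, ``Network
optimization under uncertainty,'' in \emph{Proc. IEEE CDC}, 2012.

\bibitem{Thesis} M. Zargham, \emph{Fast, Distributed Optimization
Strategies for Resource Allocation in Networks}, Ph.D. thesis, University
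of Pennsylvania, 2014.

\bibitem{YN} H. Yu and M. J. Neely, ``A new backpressure algorithm for
joint rate control and routing with vanishing utility optimality gaps and
finite queue lengths,'' arXiv:1701.04519, 2017.

\bibitem{BSS} L. Bui, R. Srikant, and A. Stolyar, ``Novel architectures
and algorithms for delay reduction in back-pressure scheduling and
routing,'' arXiv:0901.1312, 2009.

\bibitem{CLG} T. Chen, Q. Ling, and G. B. Giannakis, ``Learn-and-adapt
stochastic dual gradients for network resource allocation,''
arXiv:1703.01673, 2017.

\end{thebibliography}
\end{document}
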